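# Every Limit Point of Generational Evolutionary Pattern Search with Random Step Expansion Is Almost Surely Second-Order Stationary

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper strengthens the convergence theory for evolutionary pattern search algorithms (EPSAs). Hart proved that the gradient almost surely tends to zero along some subsequence of the iterates. For twice continuously differentiable functions with a compact level set, we prove that almost surely *every* limit point has a zero gradient and a positive semidefinite Hessian. The EPSA must use generational elitist replacement, be able to select each of its two best individuals, and expand its step length after a success with a probability strictly between zero and one. Crossover must stay in the bounding box of the population, and mutation must include the coordinate steps and have a bounded second moment. No lattice is required, and saddle points may be degenerate and nonisolated. For real analytic functions the expansions can be omitted. An example shows that, in our abstract class of methods, they cannot be omitted for all $C^\infty$ functions.

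## 1 Introduction

We consider evolutionary algorithms (EAs) for the problem

$$\min_{x\in\mathbf R^n} f(x),$$

where the algorithm can only compare values of $f$. The EPSAs of Hart [13] reduce the mutation step length after all $2n$ coordinate steps from the best individual have failed. Hart's main theorem shows that the best individuals $x_t^*$ satisfy $\liminf_t\|\nabla f(x_t^*)\|=0$ almost surely. This guarantee concerns only one limit point, and that point may be a saddle. Its proof also confines the individuals to a rational lattice.

This paper addresses all three limitations. Let

$$\zeta(x)=\|\nabla f(x)\|+\max\{0,-\lambda_{\min}(\nabla^2f(x))\},$$

and call $x$ *second-order stationary* if $\zeta(x)=0$. For $f\in C^2$ with a compact level set, we prove that

$$P\Big(\lim_{t\to\infty}\zeta(x_t^*)=0\Big)=1,$$

provided that the step length is randomly expanded after successes or that $f$ is real analytic. The result applies to the generational EPSAs of Section 4.1, whose main restriction is that the second best individual can also become a parent. These algorithms use no curvature estimate and no sufficient decrease test. They may use blend crossover between the parents, irrational step factors, and Gaussian mutations mixed with the coordinate steps.

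Passing from one limit point to all of them is the main difficulty. A method can travel infinitely often along a ridge of saddle points without falling off, if its steps are much smaller than the gradient. We construct a smooth example of this behavior, and we show that either expansion or analyticity prevents it.

Section 2 reviews earlier work. Section 3 proves the convergence theorem for an abstract class of stochastic pattern search methods, and Section 4 applies it to EPSAs. Section 5 gives examples that limit further extensions.

**Notation** Norms are Euclidean, $e_i$ is the $i$th unit vector, and $L(x_0)=\{x\mid f(x)\le f(x_0)\}$. If $V$ is a ball, then $cV$ is the concentric ball with $c$ times its radius. A *strict saddle* is a stationary point at which the Hessian has a negative eigenvalue. The letter $C$ denotes a constant that may change from line to line.

## 2 Background

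### 2.1 First-Order Analyses

Hart's generalized stochastic pattern search methods extend the methods of Torczon [21] by sampling the trial steps at random. His main result is the following.

**Theorem 1 ([13], Theorem 4)** If $L(x_0)$ is compact and $f$ is continuously differentiable on it, then the iterates of a generalized stochastic pattern search method satisfy $P(\liminf_k\|\nabla f(x_k)\|=0)=1$.

Later papers extend this theory to increasing step lengths, constraints and nonsmooth functions [14, 15, 16]. He [17] proves a conclusion of the same form for the (1+1) evolution strategy.

For deterministic pattern search, Audet [5] shows that there can be nonstationary limit points and that rational step factors are needed. Torczon obtains a full first-order limit under further conditions that include bounded patterns, which for an EA would require discarding distant individuals [13, Section 8]. With a sufficient decrease test, step expansion is known to give a full first-order limit; see the survey [8].

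### 2.2 Second-Order Analyses

Abramson [1] shows that pattern search guarantees nonnegative curvature only in certain directions. Abramson and Audet [2] obtain second-order conditions along a subsequence for mesh adaptive direct search, whose failed polls use a dense set of directions. Dzahini and Wild [9] extend that analysis to noisy functions. Other methods approximate the Hessian [3, 11, 22], or tune their parameters to find an approximate second-order point of prescribed accuracy [19]. Among EAs, Glasmachers [10] proves that the (1+1) evolution strategy passes the saddle of a nondegenerate quadratic. These results do not apply to EPSAs, whose step reductions certify only the failure of $2n$ fixed directions.

Our proof borrows several ideas. The division of an escape into an initial displacement and a continued drift goes back to Pemantle [20]. The logarithm of the step length is compared with a random walk as in Gratton et al. [12]. The use of the Łojasiewicz inequality to bound path lengths is classical, as is the use of flat spirals in counterexamples; see [4].

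## 3 Generalized Stochastic Pattern Search

### 3.1 Description

Throughout this section, $f\in C^2(\mathbf R^n)$ and $L(x_0)$ is compact. A method proceeds in *rounds*. Its state $(x_k,\Delta_k,r_k)$ is adapted to a filtration $(\mathcal F_k)$, and the initial state is deterministic. Here $x_k$ is the iterate, $\Delta_k\in(0,\Delta_{\max}]$ is the step length, and $r_k\ge0$ will measure the spread of a population. We write $s_k=x_{k+1}-x_k$ and $g_k=\nabla f(x_k)$, and we use $P_k$ and $E_k$ for conditioning on $\mathcal F_k$. The vectors $\pm\Delta_ke_i$ are the *basic steps*.

The following hypotheses involve constants $0<\theta<1<\lambda$, $\sigma>0$, and $p_z\in(0,1)$ for $z\in\mathbf Z^n$.

**(H1)** We have $f(x_{k+1})\le f(x_k)$ and $\theta\Delta_k\le\Delta_{k+1}\le\lambda\Delta_k$. A *contraction* $\Delta_{k+1}<\Delta_k$ occurs only if $f(x_{k+1}\pm\Delta_ke_i)\ge f(x_{k+1})$ for all $i$. Almost surely, $\liminf_k\Delta_k=0$.

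**(H2)** For each $z\in\mathbf Z^n$ we have $P_k(G_k(z))\ge p_z$, where $G_k(z)$ is the event that

$$f(x_{k+1})\le f(x_k+\Delta_kz)\quad\text{and}\quad\|s_k\|+r_{k+1}\le\sigma(1+\|z\|)\Delta_k.$$

**(H3)** We have $\max\{\|s_k\|,r_{k+1}\}\le r_k+\xi_k\Delta_k$, where $\xi_k\ge0$ and $E_k\xi_k^2\le\sigma^2$.

The method is *expanding* if there is $\nu_1>0$ such that $P_k(\Delta_{k+1}=\lambda\Delta_k)\ge\nu_1$ whenever $\lambda\Delta_k\le\Delta_{\max}$ and some basic step from $x_k$ decreases $f$.

By Taylor's theorem there is $K>0$ such that $\|\nabla f(x)\|\le K\theta\Delta$ whenever $x\in L(x_0)$, $\Delta\le\Delta_{\max}$, and no step $\pm\Delta e_i$ from $x$ decreases $f$. We call an index $k$ *calm* if $\|g_k\|\le K\Delta_k$. Thus the index following a contraction is calm. If $k$ is not calm, then some basic step from $x_k$ decreases $f$.

### 3.2 Path Lengths

Bounds conditional on $\mathcal F_k$ also hold at finite stopping times, and we use this without comment. The first lemma converts progress that occurs with fixed probability into a bound on an expected sum.

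**Lemma 1** Let $m\le S$ be stopping times, and let $b\ge0$ be $\mathcal F_m$-measurable. Let $W_k$ and $u_k\ge0$ be adapted for $k\ge m$, with $W_k$ nondecreasing and $W_m\ge0$. Suppose that

$$W_k+u_k\le b\quad\text{and}\quad P_k(W_{k+1}\ge W_k+u_k)\ge p$$

whenever $m\le k<S$ and $u_k>0$. Then $E_m\sum_{m\le k<S}u_k\le b/p$.

*Proof.* The nondecreasing process $\min\{W_k,b\}$ lies in $[0,b]$. For $m\le k<S$, its conditional expected increment is at least $pu_k$. ■

The next lemma bounds the distance traveled in terms of the step lengths.

**Lemma 2** There is $C_0\ge1$, depending only on $\sigma$ and $p_0$, such that the following hold for stopping times $m\le S$.

(a) $E_m\sum_{m\le k<S}\|s_k\|\le C_0\big(r_m+E_m\sum_{m\le k<S}\Delta_k\big)$.

(b) Let $D$ be $\mathcal F_m$-measurable, with $r_m\le D$ and $\Delta_k\le D$ for $m\le k<S$. With conditional probability at least $7/8$, we have $\sum_{m\le k<m+j}\|s_k\|\le C_0Dj$ for all $j\le S-m$.

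*Proof.* By (H2) and (H3),

$$r_{k+1}\le r_k1_{G_k(0)^c}+(\sigma+\xi_k)\Delta_k. \tag{1}$$

Let $Y_k=\|s_k\|+(r_{k+1}-r_k)/p_0$. Then $E_kY_k\le3\sigma\Delta_k/p_0$, and

$$\sum_{m\le k<j}\|s_k\|\le r_m/p_0+\sum_{m\le k<j}Y_k. \tag{2}$$

Taking expectations at $j=\min\{S,m+J\}$ and letting $J\to\infty$ proves (a).

For (b), let $a_k=(E_m[r_k^21_{k<S}])^{1/2}$. Minkowski's inequality and (1) give $a_{k+1}\le\sqrt{1-p_0}\,a_k+2\sigma D$, so $a_k\le CD$. Hence the martingale differences $d_i=(Y_k-E_kY_k)1_{k<S}$, where $k=m+i-1$, satisfy $E_md_i^2\le CD^2$. Chow's inequality [7] states that

$$P_m\Big(\sup_j\frac1j\Big|\sum_{i\le j}d_i\Big|\ge w\Big)\le\frac1{w^2}\sum_i\frac{E_md_i^2}{i^2}.$$

Take $w$ to be a large multiple of $D$ and apply (2). ■

The following lemma lets us restrict attention to runs with vanishing step lengths.

**Lemma 3** Almost surely, either $\Delta_k\to0$ or $f(x_k)\to\min f$.

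*Proof.* Let $x^*$ be a global minimizer and let $\delta=1/j$. Since $L(x_0)$ is compact, there is a finite set $Z\subset\mathbf Z^n$ such that, whenever $\Delta_k\in[\theta\delta,\delta]$, some $z\in Z$ satisfies $\|x_k+\Delta_kz-x^*\|\le\sqrt n\,\delta$. If $\Delta_k\in[\theta\delta,\delta]$ infinitely often, then (H2) and the conditional Borel–Cantelli lemma give, almost surely,

$$\lim_kf(x_k)\le\max\{f(x)\mid\|x-x^*\|\le\sqrt n\,\delta\}.$$

If $\Delta_k\not\to0$, then by (H1) this applies to every large $j$. ■

Given a closed ball $V$, an index $m$ and $\epsilon>0$, let $S(m,\epsilon)$ be the first $k\ge m$ such that

$$x_k\notin V,\qquad\text{or}\qquad\Delta_k\ge\epsilon,\qquad\text{or}\qquad f(x_k)\le f(x_m)-\epsilon.$$

We call $V$ *short* if there is a deterministic function $\psi$, with $\psi(\epsilon)\to0$ as $\epsilon\to0$, such that for all $m$ and all small $\epsilon$,

$$E_m\sum_{m\le k<S(m,\epsilon)}\Delta_k\le\psi(\epsilon).$$

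**Lemma 4** Suppose that $V$ is short and that almost surely $x_k\notin V$ infinitely often. Then, almost surely on $\{\Delta_k\to0\}$, we have $x_k\in\frac12V$ only finitely often.

*Proof.* Let $\rho$ be the radius of $V$. Fix a small $\epsilon$ with $C_0(\sigma\epsilon+\psi(\epsilon))\le\rho/8$. Let $A_m$ be the event that $\Delta_k\ge\epsilon$ or $f(x_k)\le f(x_m)-\epsilon$ for some $k\ge m$.

Suppose that $x_m\in\frac12V$ and $\Delta_m\le\epsilon$. With probability at least $p_0$, we have $\|s_m\|+r_{m+1}\le\sigma\epsilon\le\rho/4$. Given this, Lemma 2(a) and Markov's inequality show that, with probability at least $1/2$, the path from $m+1$ to $S=S(m+1,\epsilon)$ has length at most $\rho/4$. The time $S$ is finite, and in this case $x_S\in V$, so $A_m$ occurs. Thus $P_m(A_m)\ge p_0/2$.

Let $B_j=\bigcup_{m\ge j}A_m$. By Lévy's zero–one law, $\limsup_mP_m(A_m)\le1_{B_j}$ almost surely for each $j$. If $\Delta_k\to0$, then $B_j$ fails for large $j$, because $f(x_k)$ converges. Hence $P_m(A_m)\to0$, and the lemma follows. ■

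**Lemma 5** Let $\Phi:\mathbf R\to\mathbf R$ be continuous and increasing, and let $c,p,\delta>0$. Suppose that

$$P_k\big(\Phi(f(x_k))-\Phi(f(x_{k+1}))\ge c\Delta_k\big)\ge p$$

whenever $x_k\in V$ and $\Delta_k\le\delta$. Then $V$ is short.

*Proof.* Let $w$ be the modulus of continuity of $\Phi$ on $f(L(x_0))$. Apply Lemma 1 with $W_k=\Phi(f(x_m))-\Phi(f(x_k))$, $u_k=c\Delta_k$ and $b=w(\epsilon)+c\epsilon$. ■

**Corollary 1** Almost surely, every limit point of $\{x_k\}$ is stationary.

*Proof.* By (H1), there is a sequence of contractions along which $\Delta_k\to0$. Each is followed by a calm index, so some limit point is stationary.

If $\nabla f(\bar x)\ne0$, choose a closed ball $V$ about $\bar x$, a vector $z=\pm e_i$ and $c>0$ such that $z^T\nabla f\le-c$ on $2V$. This ball is short, by (H2) and Lemma 5 with $\Phi(t)=t$. It contains no stationary point, so $x_k\notin V$ infinitely often and Lemma 4 applies. The interiors of countably many balls $\frac12V$ cover the nonstationary points. Lemma 3 completes the proof. ■

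### 3.3 Escape from a Strict Saddle

Fix a strict saddle $\bar x$. Let $H=\nabla^2f(\bar x)$, and let $\mu$ be the least absolute value of a negative eigenvalue of $H$. The matrix $H$ may be singular.

**Lemma 6** There are a closed ball $U$ about $\bar x$, a vector $z\in\mathbf Z^n$, and constants $a,c,\delta_1>0$ and $p\in(0,1)$ such that:

(a) $z^T\nabla^2f\,z\le-2a$ on $2U$.

(b) If $x_k\in U$ and $\Delta_k\le\delta_1$, then with conditional probability at least $p$ round $k$ is *good*, meaning that

$$f(x_k)-f(x_{k+1})\ge c\Delta_k(\|g_k\|+\Delta_k).$$

Moreover, suppose that $\|\nabla^2f-H\|\le\eta\le\mu/3$ on a ball containing $x$ and $x+y$. Then

$$f(x)-f(x+y)\le\|\nabla f(x)\|\|y\|+\eta\|y\|^2+\frac3{2\mu}\big(\|\nabla f(x)\|^2+\|\nabla f(x+y)\|^2\big). \tag{3}$$

*Proof.* Rational directions are dense, which gives (a). If $x_k\in U$ and $\Delta_k$ is small, one of the steps $\pm\Delta_kz$ therefore decreases $f$ by at least $a\Delta_k^2$. One of the basic steps decreases $f$ by at least $\|g_k\|\Delta_k/\sqrt n-C\Delta_k^2$. The larger of these two quantities is at least any convex combination of them. Giving the second a small weight and applying (H2) proves (b).

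Taylor's theorem bounds the left side of (3) by

$$\|\nabla f(x)\|\|y\|-\tfrac12y^THy+\tfrac\eta2\|y\|^2.$$

Diagonalizing $H$ gives $-y^THy\le\|Hy\|^2/\mu$. Also,

$$\|Hy\|^2\le3\big(\|\nabla f(x)\|^2+\|\nabla f(x+y)\|^2+\eta^2\|y\|^2\big).$$

Since $3\eta\le\mu$, these bounds imply (3). ■

The following lemma is the central step. Starting at a calm index near $\bar x$, the method makes an attempt to escape. A failed attempt reduces the step length by a bounded factor. A successful attempt either decreases $f$ by a fixed amount or multiplies the step length by $M$. The essential point is that $M$ can be chosen after the probability of success has been fixed.

**Lemma 7** There are a closed ball $V\subset U$ about $\bar x$ and constants $q,M,\epsilon_0,C_2>0$, with

$$q\log M=1+3\log(1/\theta), \tag{4}$$

that have the following property. Let $m$ be a calm stopping time with $x_m\in V$ and $\Delta_m\le\epsilon_0$. Then there is an almost surely finite calm stopping time $m^+>m$ such that:

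(a) $\Delta_{m^+}\ge\theta^3\Delta_m$.

(b) $P_m\big(\Delta_{m^+}\ge M\Delta_m\ \text{ or }\ f(x_{m^+})\le f(x_m)-\epsilon_0\big)\ge q$.

(c) $E_m\sum_{m\le k<m^+,\ k\text{ calm}}\Delta_k\le C_2\Delta_m$.

*Proof.* Renumber the rounds so that $m=0$, and put

$$\delta=\Delta_0,\quad\phi_j=\sqrt{f(x_0)-f(x_j)},\quad y_j=\|x_j-x_0\|,\quad\kappa=\sqrt{\mu/3},\quad c_1=\min\{c\kappa/2,\sqrt c\}.$$

We choose the constants in the following order.

- $R$ is an integer, fixed in Step 3, such that $Q_0=\sqrt a\,R\ge\max\{1,\,3K/\sqrt\mu,\,3c_1,\,\lambda/c_1\}$.
- $q=\frac12\min\{p_{Rz},p_{-Rz}\}$, and $M$ is given by (4).
- $A$ is fixed in Step 4, and $\eta=\min\{\mu/3,1/(6A^2)\}$.
- $V$ is so small that $2V\subset U$ and $\|\nabla^2f-H\|\le\eta$ on $2V$.
- $\epsilon_0$ is so small that $M\epsilon_0/\theta\le\delta_1$, and that $A\sqrt{\epsilon_0}$ and $R\|z\|\epsilon_0$ are at most the radius of $V$.

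*Step 1: the first round.* By Lemma 6(a), one of the steps $\pm\delta Rz$ decreases $f$ by at least $aR^2\delta^2$. By (H2), with probability at least $2q$,

$$\phi_1\ge Q_0\delta\quad\text{and}\quad y_1+r_1\le C_1Q_0\delta,\qquad\text{where }C_1=2\sigma\|z\|/\sqrt a. \tag{5}$$

If (5) fails, let $T=1$. Otherwise, let $T$ be the first $j\ge1$ at which one of the following holds:

- (T1) $\Delta_j\ge M\delta/\theta$ or $\phi_j^2\ge\epsilon_0$;
- (T2) $y_j>\phi_j^2/(6K\delta)$;
- (T3) $y_j>A\phi_j$.

In Steps 2–4 we condition on $\mathcal F_1$ and assume (5).

*Step 2: the rounds before $T$.* Let $1\le j<T$. Then $y_j\le A\sqrt{\epsilon_0}$, so $x_j\in2V$. Also $\Delta_j\le\delta_1$. Apply (3) to $x_0$ and $x_j$. Each of the terms $\|g_0\|y_j$, $\eta y_j^2$ and $3\|g_0\|^2/(2\mu)$ is at most $\phi_j^2/6$. Consequently,

$$\|g_j\|\ge\kappa\phi_j\ge K\delta. \tag{6}$$

If $j$ follows a contraction, then it is calm, and (6) gives $\Delta_j\ge\delta$. Since $\Delta_1\ge\theta\delta$, induction gives

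$$\Delta_j\ge\theta\delta\quad(1\le j<T). \tag{7}$$

Thus $T$ is almost surely finite by (H1), and $\Delta_T\ge\theta^2\delta$. If round $j$ is good, then (6) gives $\phi_{j+1}^2\ge\phi_j^2+c\kappa\phi_j\Delta_j+c\Delta_j^2$, and hence

$$\phi_{j+1}\ge\phi_j+c_1\Delta_j. \tag{8}$$

*Step 3: condition (T2) is unlikely.* The constants $C$ and $\alpha$ in this step do not depend on $R$, $M$, $A$, $V$ or $\epsilon_0$. For $i\ge1$, let $Q=2^iQ_0$ and $\ell=Q\delta$. Let $B_i$ be the event that (T2) holds at $T$ and $\ell/2\le\phi_T<\ell$. Let $T'$ be the first $j\ge1$ such that $j=T$, or $\phi_j\ge\ell$, or $\Delta_j>\sqrt Q\,\ell$. On $B_i$, either

$$y_{T'}>Q\ell/(24K), \tag{9}$$

or

$$\phi_{T'}<\ell\quad\text{and}\quad\Delta_{T'}>\sqrt Q\,\ell. \tag{10}$$

By (8), Lemma 1 applies with $W_j=\phi_j$, $u_j=c_1\Delta_j$ and $b=(1+c_1\sqrt Q)\ell$. It gives $E_1\sum_{1\le j<T'}\Delta_j\le C\sqrt Q\,\ell$. Lemma 2(a) and (5) then give $E_1y_{T'}\le C\sqrt Q\,\ell$. So (9) has probability at most $CQ^{-1/2}$.

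Suppose that (10) holds, and let $h=\lfloor\log_\lambda(c_1\sqrt Q)\rfloor$. We have $\Delta_1\le\lambda\delta\le\ell/c_1$, and the step length grows by at most a factor $\lambda$ per round. Therefore at least $h$ indices $j\in[1,T')$ satisfy $\Delta_j>\ell/c_1$. None of the rounds with this property is good, since (8) would give $\phi_{j+1}>\ell$. Thus the first $h$ such rounds before $T$ all fail to be good. This has probability at most $(1-p)^h$, a bound that is trivial if $h\le0$.

It follows that $P_1(B_i)\le C(2^iQ_0)^{-\alpha}$ for some $\alpha>0$. We fix $R$ so large that these bounds sum to at most $1/4$. Since $\phi_T\ge Q_0\delta$, condition (T2) holds at $T$ with probability at most $1/4$.

*Step 4: condition (T3) is unlikely.* Let $I_j$ indicate that round $j$ is good or that $j\ge T$. Since $E_je^{-I_j}\le e^{-p/2}$, the process $\exp\sum_{1\le i<j}(p/2-I_i)$ is a supermartingale. With probability at least $7/8$ it never exceeds $8$, and then $\sum_{1\le i<j}I_i\ge pj/2-3$ for all $j$. In that case (5), (7), (8) and $Q_0\ge3c_1$ give

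$$\phi_j\ge c_1\theta p\,\delta j/2\quad(1\le j\le T).$$

Let $D_0=\max\{C_1Q_0,M/\theta\}$. By Lemma 2(b), with probability at least $7/8$,

$$y_j\le C_0D_0\,\delta j\quad(1\le j\le T).$$

Set $A=2C_0D_0/(c_1\theta p)$. Then (T3) holds at $T$ with probability at most $1/4$.

*Step 5: conclusion.* With probability at least $q$, (5) holds and (T1) holds at $T$. Let $m^+$ be the first calm index that is at least $T$. It is finite because there are infinitely many contractions. Only the last round between $T$ and $m^+$ can be a contraction, so $\Delta_{m^+}\ge\theta\Delta_T$. This proves (a) and (b).

All calm indices in $[0,m^+)$ precede $T$. At a calm $j\in[1,T)$, (6) gives $\phi_j\le K\Delta_j/\kappa$, while $\Delta_j<M\delta/\theta$. So (c) follows from Lemma 1 with $W_j=\phi_j$, $u_j=c_1\Delta_j1_{j\text{ calm}}$ and $b=(K/\kappa+c_1)M\delta/\theta$. ■

### 3.4 Convergence Theory

We apply Lemma 7 twice. The first application follows the logarithm of the step length.

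**Lemma 8** Almost surely, some limit point of $\{x_k\}$ is second-order stationary.

*Proof.* By Lemma 3 and Corollary 1, it suffices to exclude the event that $\Delta_k\to0$ and all limit points are strict saddles. The set of limit points is compact, so on this event it lies in one of the compact sets

$$\Sigma_j=\{x\in L(x_0)\mid\nabla f(x)=0,\ \lambda_{\min}(\nabla^2f(x))\le-1/j\}.$$

Fix $j$, and cover $\Sigma_j$ by the interiors of finitely many balls from Lemma 7. Let $O$ be their union, and let $\epsilon$ be the least of their constants $\epsilon_0$. It suffices to show that, for each $m$, the following event has probability zero:

$$x_k\in O,\quad\Delta_k\le\epsilon,\quad f(x_k)>f(x_m)-\epsilon\qquad\text{for all }k\ge m. \tag{11}$$

Let $k_1$ be the first calm index that is at least $m$. As long as $x_{k_i}\in O$ and $\Delta_{k_i}\le\epsilon$, let $k_{i+1}=k_i^+$, using the first ball that contains $x_{k_i}$. Let $J_i$ indicate the event in Lemma 7(b), and put $X_i=J_i\log M-3\log(1/\theta)$, with the $M$ of that ball. Put $X_i=1$ once the construction has stopped.

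The $X_i$ are bounded, and by (4) their conditional means are at least $1$. The strong law for martingale differences gives $\sum_iX_i=\infty$ almost surely. On (11), the construction never stops and $\log(\Delta_{k_{i+1}}/\Delta_{k_i})\ge X_i$. This contradicts $\Delta_k\le\epsilon$. ■

The second application follows the step length itself. It shows that an expanding method cannot travel far near a strict saddle while its steps and its progress both stay small.

**Lemma 9** If the method is expanding, then the ball $V$ of Lemma 7 is short.

*Proof.* Let $\epsilon\le\min\{\epsilon_0,\Delta_{\max}/\lambda\}$ and $S=S(m,\epsilon)$. Let $D$ be the sum of $\Delta_k$ over the calm $k\in[m,S)$. We first bound $E_mD$.

Let $k_1$ be the first calm index that is at least $m$, and let $k_{i+1}=k_i^+$ as long as $k_i<S$. Define

$$Z_i=\begin{cases}\min\{\Delta_{k_i},M\epsilon\}&\text{if }f(x_{k_i})>f(x_m)-\epsilon,\\ M\epsilon&\text{otherwise.}\end{cases}$$

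If $k_i<S$, then $Z_i=\Delta_{k_i}<\epsilon$. By Lemma 7(b), $Z_{i+1}\ge MZ_i$ with conditional probability at least $q$. Equation (4) gives $qM\ge qe^{1/q}\ge2$, so

$$E_{k_i}(Z_{i+1}-Z_i)\ge\Delta_{k_i}.$$

Since $0\le Z_i\le M\epsilon$, summation gives $E_m\sum_{i:\,k_i<S}\Delta_{k_i}\le M\epsilon$. Lemma 7(c) now yields $E_mD\le C_2M\epsilon$.

Next consider the rounds $m\le k<J$, for a finite $J\le S$. The increases of the step length in these rounds exceed its decreases by at most $\lambda\epsilon$. A contraction in round $k$ is followed by a calm index, and it reduces the step length by at most $\Delta_k\le\Delta_{k+1}/\theta$. Treating the last round separately, the decreases total at most $D/\theta+\epsilon$. Hence

$$(\lambda-1)\sum_{m\le k<S}\Delta_k1_{\Delta_{k+1}=\lambda\Delta_k}\le(\lambda+1)\epsilon+D/\theta.$$

At each $k\in[m,S)$ that is not calm, the indicator has conditional mean at least $\nu_1$. The sum of $\Delta_k$ over these indices therefore has conditional expectation at most $C\epsilon$. Adding $E_mD$ completes the proof. ■

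We say that $f$ satisfies the *Łojasiewicz inequality* at $\bar x$ if there are $\beta\in[1/2,1)$ and $C$ such that $|f(x)-f(\bar x)|^\beta\le C\|\nabla f(x)\|$ near $\bar x$. This holds at every stationary point of a real analytic function [18] and of a $C^1$ semialgebraic function [6].

**Theorem 2** Let $f\in C^2(\mathbf R^n)$, let $L(x_0)$ be compact, and assume (H1)–(H3). Suppose that either

(i) the method is expanding, or

(ii) $f$ satisfies the Łojasiewicz inequality at each strict saddle in $L(x_0)$.

Then

$$P\Big(\lim_{k\to\infty}\zeta(x_k)=0\Big)=1.$$

*Proof.* We claim that each strict saddle $\bar x\in L(x_0)$ is the center of a short ball $V\subset U$. In case (i), this is Lemma 9.

In case (ii), let $V\subset U$ be a closed ball on which the inequality holds. Put $\bar f=f(\bar x)$ and $\Phi(t)=\operatorname{sign}(t-\bar f)|t-\bar f|^{1-\beta}$. Let $x_k\in V$ and $d=c\Delta_k(\|g_k\|+\Delta_k)$. For small $\Delta_k$ we have $d\le1$, so

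$$(|f(x_k)-\bar f|+d)^\beta\le C\|g_k\|+\sqrt d\le C(\|g_k\|+\Delta_k).$$

Since $\Phi'(t)=(1-\beta)|t-\bar f|^{-\beta}$, a good round decreases $\Phi(f(x_k))$ by at least

$$(1-\beta)\,d\,(|f(x_k)-\bar f|+d)^{-\beta}\ge\Delta_k/C.$$

The claim follows from Lemmas 5 and 6(b).

By Lemma 6(a), $V$ contains no second-order stationary point. Lemma 8 therefore shows that almost surely $x_k\notin V$ infinitely often, and Lemma 4 applies. The interiors of countably many balls $\frac12V$ cover the strict saddles in $L(x_0)$. Thus, almost surely on $\{\Delta_k\to0\}$, no limit point is a strict saddle.

By Lemma 3 and Corollary 1, every limit point is almost surely second-order stationary. Compactness gives $\zeta(x_k)\to0$. ■

## 4 Evolutionary Pattern Search Algorithms

### 4.1 Description

The population consists of $N\ge2$ points of $\mathbf R^n$, ranked by their values. The best individual $x^*$ is the *incumbent*, and it keeps the first rank until a strictly better point is found. The parameters are real numbers $0<\theta<1<\lambda$, a crossover probability $\chi\in[0,1)$, and an expansion probability $\gamma\in[0,1)$.

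**Algorithm 1** Generational EPSA

Start with any population, a step length $\Delta\in(0,\Delta_{\max}]$ and an empty record. In each generation:

a) Generate $N$ offspring, independently given the past. Each is formed by crossover with probability $\chi$, and otherwise by copying one selected parent. It is then mutated by adding $\Delta\omega$ for a random vector $\omega$.

b) The offspring become the population. If none is better than $x^*$, then $x^*$ replaces one of them.

c) If some offspring is better than $x^*$ (a *success*), update $x^*$ and clear the record. With probability $\gamma$, replace $\Delta$ by $\min\{\lambda\Delta,\Delta_{\max}\}$.

d) Otherwise, record the offspring that have the form $x^*\pm\Delta e_i$. If all $2n$ of these points are now recorded, replace $\Delta$ by $\theta\Delta$ and clear the record.

The operators may depend on the history. We require constants $\pi,\nu,\sigma_0>0$ such that the following hold, conditionally on all earlier choices.

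**(A1)** When a parent is copied, the first and second ranked individuals are each selected with probability at least $\pi$.

**(A2)** Crossover returns a point in the smallest coordinate box that contains the population.

**(A3)** The vector $\omega$ equals each of $\pm e_1,\dots,\pm e_n$ with probability at least $\nu$, and $E\|\omega\|^2\le\sigma_0^2$.

These conditions cover the operators analyzed in [13]: linear ranking (with $N\ge3$), crossover by coordinate swaps, and either multinomial mutation or binomial mutation with rate below one. We scale $\Delta$ so that the smallest mutation has length $\Delta$. The step length rule of [13] is the case $\gamma=0$.

### 4.2 Convergence Analysis

A single mutation may have only finitely many outcomes. However, a line of descent can survive beside the incumbent for several generations, and so it can reach any point of $x^*+\Delta\mathbf Z^n$. We therefore group generations into rounds.

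For the analysis only, toss an independent fair coin in each generation. A round ends at a contraction. It also ends at a success if the expansion in step c) is chosen or the coin shows heads. Thus $\Delta$ is constant within a round, and each round starts with an empty record. At the start of round $k$, let $x_k$ be the incumbent, $\Delta_k$ the step length, $r_k$ the diameter of the bounding box of the population, and $\mathcal F_k$ the history.

**Lemma 10** If $L(x_0)$ is compact and (A1)–(A3) hold, then this process satisfies (H1)–(H3). If $\gamma>0$, it is expanding.

*Proof.* Let $w$ be obtained by a basic step from the first or second ranked individual. We say that a generation is *directed to $w$* if all offspring equal $w$, no expansion is chosen, and the coin shows a prescribed side. This has conditional probability at least

$$\nu_0=\tfrac12(1-\gamma)\big(\pi(1-\chi)\nu\big)^N.$$

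Afterwards $w$ has the first or second rank.

A *sweep* consists of generations directed to unrecorded points $x^*\pm\Delta e_i$, with heads, until a success or a contraction occurs. From any state, a sweep has probability at least $\nu_0^{2n}$ and ends the round within $2n$ generations. Hence the number $h_k$ of generations in round $k$ has a uniform geometric tail bound given $\mathcal F_k$.

*(H1).* Only the last assertion needs proof. Fix $\delta>0$. There is $J$ such that, for $\Delta\ge\delta$, each translate of $\Delta\mathbf Z^n$ has at most $J$ points in $L(x_0)$. Consecutive successful sweeps visit distinct points of one translate, so any $J$ consecutive sweeps include a contraction while $\Delta\ge\delta$. Since $\Delta\le\Delta_{\max}$, a bounded number of consecutive sweeps brings $\Delta$ below $\delta$. This has probability bounded away from zero in every state, so it occurs infinitely often almost surely.

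*(H2).* Let $h=\sum_i|z_i|$, and take a path $0=z^0,z^1,\dots,z^h=z$ of unit coordinate steps. Direct the first $h$ generations to $x_k+\Delta_kz^1,\dots,x_k+\Delta_kz^h$, with tails, and then perform a sweep. This has probability at least $\nu_0^{h+2n}$.

Each point of the path is adjacent to at most one later point. So at most one point is recorded for each incumbent along the path, and no contraction occurs before the sweep. At the end of the round,

$$f(x_{k+1})\le f(x_k+\Delta_kz),\qquad\|s_k\|\le(h+1)\Delta_k,\qquad r_{k+1}\le\Delta_k.$$

This gives (H2) for any $\sigma\ge2\sqrt n$.

*(H3).* Let $W_j$ be the largest $\|\omega\|$ in generation $j$ of the round. By (A2), this generation moves each face of the bounding box outward by at most $W_j\Delta_k$. We may therefore take $\xi_k=2\sqrt n\sum_{j\le h_k}W_j$. The event $h_k\ge j$ is determined before generation $j$, so Minkowski's inequality gives

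$$(E_k\xi_k^2)^{1/2}\le2\sqrt{nN}\,\sigma_0\sum_{j\ge1}P_k(h_k\ge j)^{1/2}\le C.$$

Finally, suppose that some basic step from $x_k$ decreases $f$. With probability at least $\gamma(\pi(1-\chi)\nu)^N$, all offspring of the first generation take this step and the expansion is chosen. Thus the method is expanding if $\gamma>0$. ■

**Theorem 3** Let $x_t^*$ be the incumbent in generation $t$ of Algorithm 1, and assume (A1)–(A3). Let $f\in C^2(\mathbf R^n)$, and let $L(x_0^*)$ be compact. Suppose that either

(i) $0<\gamma<1$, or

(ii) $\gamma=0$ and $f$ satisfies the Łojasiewicz inequality at each strict saddle in $L(x_0^*)$, as it does if $f$ is real analytic or semialgebraic.

Then

$$P\Big(\lim_{t\to\infty}\|\nabla f(x_t^*)\|=0\ \text{ and }\ \liminf_{t\to\infty}\lambda_{\min}(\nabla^2f(x_t^*))\ge0\Big)=1.$$

*Proof.* By Lemma 10 and Theorem 2, it suffices to show that almost surely every limit point of $\{x_t^*\}$ is a limit point of $\{x_k\}$. This is clear if there are finitely many successes. Otherwise, consider any open ball with rational center and radius. If infinitely many successes produce an incumbent in this ball, then almost surely the coin shows heads at infinitely many of them. Each of these incumbents starts a round. ■

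In particular, suppose that the hypotheses of Theorem 3 hold and that every stationary point is a strict saddle or a local minimizer. Then almost surely all limit points are local minimizers.

## 5 Limits to Further Extensions

### 5.1 Nonincreasing Step Lengths

Lemma 8 needs neither expansion nor the Łojasiewicz inequality. The following example shows that Theorem 2 fails if both are omitted. Its moves are tailored to the function, so it concerns the abstract class of Section 3.

**Theorem 4** There are a function $f\in C^\infty(\mathbf R^4)$ with compact level sets and a method satisfying (H1)–(H3), with nonincreasing step lengths, that has a strict saddle as a limit point with positive probability.

*Proof.* Write $x=(u,y,v)$ with $u\in\mathbf R^2$. For $t>0$, define

$$w(t)=e^{-t(2+\cos t)},\qquad h(t)=\int_t^\infty w,\qquad\Gamma(t)=\big(\cos(t+\tfrac\pi4),\,\sin(t+\tfrac\pi4),\,1/t,\,0\big).$$

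Choose smooth nonnegative functions $b_0,b_1,b_2$ as follows. The function $b_0$ vanishes for $t\le10$ and equals $1$ for $t\ge11$. The function $b_1$ equals $1$ on $[-\frac14,\frac14]$ and vanishes outside $(-\frac12,\frac12)$. The function $b_2$ vanishes on $[-1,1]$ and tends to infinity in both directions. Let

$$\Psi(u,y)=b_1(\|u\|-1)\sum_tb_0(t)\,h(t)\,b_1(t^2y-t),$$

where the sum is over all $t>0$ such that $t+\pi/4$ is a polar angle of $u$. At most one term is nonzero at each point. Every derivative of a term is bounded by a polynomial in $t$ times $e^{-t}$. Hence $\Psi$ is smooth, and all its derivatives vanish at $y=0$. Put

$$f(x)=(\|u\|^2-1)^2+a(u)v^2+v^4+b_2(y)+\Psi(u,y),\qquad a(u)=\frac{u_1+u_2}{\sqrt2}+\frac12.$$

This function has compact level sets. Every point of the circle $\{\|u\|=1,\ y=v=0\}$ is stationary, and those with $a(u)<0$ are strict saddles.

For large $t$, we have $f=h(t)$ and $a=\cos t+\frac12$ at $\Gamma(t)$. At any point within distance $\ell\le t^{-3}$ of $\Gamma(t)$,

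$$\Psi=h(t')\quad\text{for some }t'\text{ that depends only on }u,\text{ with }|t'-t|\le2\ell. \tag{12}$$

*The method.* Let $Z_k$ be independent vectors in $\mathbf Z^4$, with $P(Z_k=z)$ proportional to $e^{-\|z\|}$. Let $r_k=0$ and $\theta=e^{-4\pi}$, and let $t_0$ be a large multiple of $2\pi$. As long as $\|Z_k\|\le t_k^2$, the method follows

$$x_k=\Gamma(t_k),\qquad\Delta_k=\theta^{\lfloor t_k/2\pi\rfloor},\qquad t_{k+1}=t_k+10(1+\|Z_k\|)\Delta_k.$$

From the first $k$ with $\|Z_k\|>t_k^2$ onward, it instead moves to the best of $x_k+\Delta_kZ_k$ and $x_k\pm\Delta_ke_i$ if this decreases $f$, and otherwise contracts by $\theta$. This second mode satisfies (H1)–(H3). In particular $\Delta_k\to0$, because each lattice has finitely many points in a level set.

Consider a round of the first mode. Write $t=t_k$ and $\ell=(1+\|Z_k\|)\Delta_k\le Ct^2e^{-2t}$. Then $f$ decreases and $\|s_k\|\le20\ell$, which gives (H3). Since $|(\log w)'|\le t+3$,

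$$f(x_{k+1})=h(t+10\ell)\le h(t+2\ell)-4\ell w(t).$$

If $\cos t\ge-\frac14$, then (12) gives $f(x_k+\Delta_kZ_k)\ge h(t+2\ell)$. Otherwise it gives $f(x_k+\Delta_kZ_k)\ge h(t+2\ell)-\ell^2$, and $w(t)\ge e^{-7t/4}\ge\ell$. In both cases $f(x_{k+1})\le f(x_k+\Delta_kZ_k)$. So (H2) holds with $p_z=P(Z_k=z)$.

At a contraction, $t_{k+1}$ is within $10\ell$ of a multiple of $2\pi$. Thus $u$ is close to $(1,1)/\sqrt2$, and $w\le2e^{-3t}$ within $2\Delta_k$ of $t_{k+1}$. A basic step in $u$ raises the first term of $f$ by at least $\Delta_k^2$. It lowers $\Psi$ by at most $4\Delta_ke^{-3t}$, which is less than $\Delta_k^2$ because $\Delta_k\ge e^{-2t}$. A basic step in $y$ leaves $f$ unchanged, and one in $v$ increases $f$. So (H1) permits the contraction.

In the first mode $e^{2t_{k+1}}\ge e^{2t_k}+1$, so $t_k\ge\tau_k=\frac12\log(e^{2t_0}+k)$. If this mode lasts forever, then $\Delta_k\to0$, which completes the verification of (H1).

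Finally, $\sum_kP(\|Z_k\|>\tau_k^2)<\infty$, so the first mode lasts forever with positive probability. Then $t_k\to\infty$ with increments tending to zero, and every point of the circle is a limit point. ■

### 5.2 Selection of the Best Individual Only

The conditions in [13] allow selection to choose only the incumbent. Let $f(u,v)=u^2+3uv+v^2+u^4+v^4$. Start every individual at the origin, and use only basic steps, with no crossover. Every basic step increases $f$, so under such selection the incumbent stays at this strict saddle forever. Thus the requirement on the second ranked individual in (A1) cannot simply be deleted.

### 5.3 Local Minimizers

The conclusion of Theorem 3 cannot be strengthened to local minimality, even for polynomials.

**Proposition 1** Let $f(u,v)=(v-\sqrt2\,u)^2+u^3+u^4$. Run Algorithm 1 under (A1), with $\chi=0$, $\theta=\frac12$ and $\omega$ uniform on $\{\pm e_1,\pm e_2\}$. Start with $\Delta=1$ and every individual at the origin. With positive probability the incumbent remains at the origin, which is not a local minimizer.

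*Proof.* The function is negative at $(u,\sqrt2\,u)$ for $-1<u<0$. Before the first success, call the generations with $\Delta=2^{-j}$ *stage* $j$. In this stage all individuals lie in $\Delta\mathbf Z^2$.

If $f(\Delta a,\Delta b)<0$ for integers $a,b$, then $a\ne0$ and $(b-\sqrt2\,a)^2<|a|^3\Delta$. Since $|b^2-2a^2|\ge1$, we also have $|b-\sqrt2\,a|\ge1/(4|a|)$. Hence an improving point in stage $j$ has norm greater than $\frac12\,2^{-0.8j}$.

No basic step from the origin decreases $f$, so with positive probability the first $j_0$ stages are sweeps. Condition on this. Call $j\ge j_0$ *exceptional* if stage $j$ is reached and either it lasts more than $j$ generations or no stage in $[0.9j,j)$ was a sweep. By the bounds on sweeps in Lemma 10, this has probability exponentially small in $j$, uniformly in $j_0$. For large $j_0$, there is therefore a positive probability that no $j$ is exceptional.

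In that case, measuring from the last sweep shows that all offspring in stage $j\ge j_0$ have norm at most $(j+1)2^{-0.9j}$. This is less than $\frac12\,2^{-0.8j}$ when $j_0$ is large. So no success occurs. ■

## 6 Conclusions

For generational EPSAs that satisfy (A1)–(A3), applied to a $C^2$ function with a compact level set, random step expansion makes every limit point second-order stationary almost surely. On real analytic functions, Hart's original step length rule has the same property. The population supplies the directions that a finite pattern lacks. The occasional occurrence of pure coordinate sweeps makes both a lattice and the removal of distant individuals unnecessary.

The analysis is asymptotic. Its constants depend on events whose probabilities are exponentially small in the population size, and it gives no useful bound on running time. It also does not show that the iterates converge to a single point. Finally, we have not determined whether the behavior in Theorem 4 can occur for Algorithm 1 with $\gamma=0$ and standard operators.
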